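# Data-adaptive extrapolation for nearly root-$n$ inference on possibly non-regular parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter that is not pathwise differentiable is usually estimated by smoothing it and tuning the smoothing level. The resulting rate is typically slower than $n^{-1/2}$ by a power of $n$. We show that, at a large class of distributions, this loss can be reduced to a power of $\log n$, for confidence intervals as well as for estimators.

Our interval extrapolates one-step estimators to zero smoothing without knowing which powers of the smoothing level appear in the bias. Suppose that the standard deviation grows like $\delta^{-\gamma}$ at smoothing level $\delta$, and that the bias is a convergent series with at most $DM$ terms of order at most $M$. The interval is then honest and has length at most $n^{-1/2}(\log n)^{4\gamma D+o(1)}$. We prove that the exponent $4\gamma D$ is optimal, and that $D$ can be selected from the data.

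The condition on the bias holds automatically at subanalytic distributions, in every dimension. At such distributions, one procedure gives nearly root-$n$ inference for a density at a cusp, a dose-response curve at a point, a counterfactual mean under arbitrarily weak overlap, and non-smooth functionals of a regression function. Nuisance functions may be estimated by any method that converges polynomially faster than $n^{-1/4}$ in $L_2$.

## 1 Introduction

### 1.1 Statistical formulation and estimation problem

Let $O_1,\dots,O_n$ be independent draws from $P$. We want an estimator and a confidence interval for a real parameter $\Psi(P)$, which need not have a canonical gradient at $P$. The first three examples below come from Bibaut and van der Laan (2017). Unlike them, we do not assume that the treatment mechanism is known.

**Example 1: density at a point.** The variable $O$ is real, its density $p$ is continuous at $x_0$, and $\Psi(P)=p(x_0)$.

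**Example 2: counterfactual mean under weak overlap.** Here $O=(W,A,Y)$, with $A$ binary and $|Y|\le1$. Put $g(W)=E[A\mid W]$ and $m(W)=E[AY\mid W]$. The target is $\Psi(P)=E[m(W)/g(W)]$. The only overlap assumption is that $g(W)>0$ almost surely.

**Example 3: dose-response curve at a point.** Now $A$ is real, with conditional density $g(a\mid W)$ bounded above and away from zero for $|a-a_0|\le1$. The regression $\bar Q(a,W)=E[Y\mid A=a,W]$ is almost surely continuous at $a_0$, and $\Psi(P)=E\bar Q(a_0,W)$.

**Example 4: non-smooth functional of a regression.** Let $Z$ be a bounded vector in $\mathbb R^d$, and let $\eta(W)=E[Z\mid W]$. The target is $\Psi(P)=E\varphi(\eta(W))$, where $\varphi$ is bounded and is almost surely continuous at $\eta(W)$. For instance, take $Z=(A,AY,(1-A)Y)$ with $0<g<1$. One obtains the value of the optimal treatment rule, including at exceptional laws, and the distribution function of the conditional treatment effect at a continuity point.

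### 1.2 Smoothed target parameters

We are given pathwise differentiable parameters $\Psi_\delta$, $0<\delta\le1$, whose bias
$$b(\delta)=\Psi_\delta(P)-\Psi(P)$$
tends to zero with $\delta$. Let $K$ be the probability density proportional to $(1-|v|^2)_+^3$, and let $K_\delta$ be its rescaling to bandwidth $\delta$.

**Examples 1, 3 and 4, continued.** We take $\Psi_\delta(P)$ to be, respectively,
$$EK_\delta(O-x_0),\qquad E\int K_\delta(a-a_0)\bar Q(a,W)\,da,\qquad E\varphi_\delta(\eta(W)),$$
where $\varphi_\delta=\varphi*K_\delta$.

**Example 2, continued.** We use the smooth truncation $\tau_\delta(g)=g+(\delta-g)_+^3/(3\delta^2)$. It satisfies $\tau_\delta(g)\ge\max(g,\delta/3)$ and $0\le\tau_\delta'\le1$ on $[0,1]$. Put $Z=(A,AY)$, $\eta=(g,m)$ and $\varphi_\delta(g,m)=m/\tau_\delta(g)$. Again $\Psi_\delta(P)=E\varphi_\delta(\eta(W))$.

Suppose that $|b(\delta)|\asymp\delta^\beta$ and that the one-step estimator of $\Psi_\delta(P)$ has standard error of order $n^{-1/2}\delta^{-\gamma}$. The best smoothing level then gives the oracle rate
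$$n^{-\beta/(2\beta+2\gamma)}.\tag{1}$$
This is $n^{-1/4}$ for a density with a square-root cusp, and it becomes arbitrarily slow as $\beta$ decreases.

### 1.3 Proposed method

Bibaut and van der Laan learn the leading power of $b$ at large smoothing levels, where it is easy to estimate, and use it to tune $\delta$. We use the large smoothing levels to recover $\Psi(P)$ itself. Three facts make this possible.

First, $b(\delta)$ is an integral that depends on a parameter. For a wide class of integrands, such an integral has a convergent expansion in terms $\delta^s(\log\delta)^i$. The exponents depend on the singularities of $P$ and are unknown.

Second, valid inference does not require estimating these exponents. We keep every value $\psi$ for which $\psi$ plus some such expansion fits the estimated curve $\delta\mapsto\widehat\Psi_n(\delta)$.

Third, two expansions that both fit must have nearly the same constant term. An exponent $s$ multiplies the uncertainty by about $1+2\gamma/s$. Only $O(\log n)$ terms matter, and their exponents grow linearly, so the product of these factors is a power of $\log n$.

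### 1.4 State of the art

**Data-adaptive smoothing and confidence intervals.** Lepski's (1990) method attains (1) up to a logarithm. Under power-law assumptions, Bibaut and van der Laan (2017) aim at (1), with intervals longer by a small power of $n$. Schennach (2020) estimates a bias bound from a power law. Low (1997) shows that honest intervals cannot adapt across smoothness classes. Self-similarity (Giné and Nickl, 2010) and shape constraints (Cai, Low and Xia, 2013) restore adaptation at the corresponding nonparametric rates.

**Bias correction and extrapolation.** Known powers can be removed by a generalized jackknife or an explicit correction (Cattaneo, Crump and Jansson, 2013; Calonico, Cattaneo and Farrell, 2018). Lam, Zhang and Zhang (2019) combine smoothing levels to improve the constant in (1). Nearly root-$n$ rates are classical for analytic densities (Golubev and Levit, 1996), which have no singularity at the target point.

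Extrapolation with unknown exponents goes back at least to Shanks (1955). Brown and Grabovsky (2024) quantify the instability of extrapolating completely monotone functions. The closest inferential work we know is the preprint arXiv:2612.08077, on honest sets for a tail index. There the bias exponents are multiples of one unknown number, and the lower bound involves a product analogous to our $\Pi_\theta$ below.

**Propensity score truncation.** Khan and Tamer (2010) show that weak overlap can rule out root-$n$ estimation. Ma and Wang (2020) and Sasaki and Ura (2022) correct trimming bias with polynomials. This uses smoothness of the outcome regression as a function of the propensity score, which we do not assume. Dorn (2025) studies thresholded doubly robust intervals with estimated nuisance functions.

**Optimal treatment rules.** Luedtke and van der Laan (2016) obtain root-$n$ inference for the optimal value at exceptional laws, under a rate condition on the estimated rule. Whitehouse, Austern and Syrgkanis (2025) use smoothing and a margin-type condition. Levy and van der Laan (2018) smooth the distribution function of the treatment effect.

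**Tools.** Projecting a confidence region onto a functional is the method of strict bounds (Stark, 1992). Lemma 2 is a localized form of Müntz's classical distance formula; see Borwein and Erdélyi (1995). The expansions come from the integration theory of Cluckers and Miller (2011) and Cluckers, Comte, Rolin and Servi (2024). Related expansions underlie singular learning theory (Watanabe, 2009).

### 1.5 Contributions and article organization

Our main conclusion is Theorem 5. In all four examples, at every distribution that is tame in the sense of Section 4, the same data-adaptive interval is asymptotically valid and has length at most $(\log n)^{C(P)}/\sqrt n$. It is given no smoothness index, overlap index or margin exponent.

This rests on a general theorem for approximating families (Theorem 2), whose logarithmic exponent is minimax (Theorem 3). The interval can also be made honest over a class where nearly root-$n$ estimation is impossible, while staying nearly root-$n$ in length when the bias is a convergent series (Theorem 4).

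Section 2 defines the procedure and Section 3 analyzes it. Section 4 treats the examples, and Section 5 discusses limitations. Technical proofs are in the appendix.

## 2 Estimator

### 2.1 Sample splitting and notations

Nuisance functions are fitted on an independent sample, on which we condition. Write the one-step estimator as $\widehat\Psi_n(\delta)=n^{-1}\sum_i\xi_\delta(O_i)$. Let $\widehat\sigma_n^2(\delta)$ be the empirical variance of $\xi_\delta$.

We assume that there are $\nu>0$, $B>0$ and $\gamma\ge0$ such that the following hold for all $\delta,\delta'\in[n^{-\nu},1]$.

**A1.** $|\xi_\delta|\le n^{1/8}$ and $|\xi_\delta-\xi_{\delta'}|\le n^{1/8}|\delta-\delta'|$.

**A2.** $\sigma^2(\delta):=\operatorname{Var}_P\xi_\delta\le B\delta^{-2\gamma}$.

**A3.** $|E_P\xi_\delta-\Psi_\delta(P)|\le\frac12n^{-1/2}$.

The number $\nu$ may be arbitrarily small. If A1–A3 hold only with probability tending to one over the training sample, the failure probability is added to the $o(1)$ terms below.

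A *list* $T$ is a finite nondecreasing sequence of nonnegative numbers. Unions of lists add multiplicities. Let $\mathcal E(T)$ be the span of the functions $\delta^t(\log\delta)^i$, where $t\in T$ and $i\ge0$ is smaller than the multiplicity of $t$. For a list of positive numbers and $\theta>0$, put
$$\Pi_\theta(T)=\prod_{t\in T}\Big(1+\frac{2\theta}{t}\Big).$$

For a series $\sum_s\delta^sq_s(\log\delta)$ with positive exponents $s$ and nonzero polynomials $q_s$, put
$$b_{\le M}(\delta)=\sum_{s\le M}\delta^sq_s(\log\delta),\qquad N(M)=\sum_{s\le M}(1+\deg q_s).$$

**A4.** There are such a series, an integer $D\ge1$ and a number $L\ge1$ such that, for all $M>0$ and $0<\delta\le1/L$,
$$N(M)\le DM,\qquad |b(\delta)-b_{\le M}(\delta)|\le L(L\delta)^{M/2}.$$

We then write $b\in\mathcal B(D,L)$. The exponents are arbitrary real numbers and need not be separated. No coefficient is bounded away from zero.

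The series is unique, since it is the asymptotic expansion of $b$. We write $D(P)$ for the least positive integer satisfying the first inequality of A4, so that $b\in\mathcal B(D(P),L)$.

### 2.2 Estimator definition

A *design* consists of positive numbers $\lambda=(\lambda_1\le\dots\le\lambda_k)$, a level $\bar\delta\le1$, a length $U$ and a critical value $z\ge1$. All may depend on $n$, subject to
$$1+\sum_{j\le k}\log(1+1/\lambda_j)=o(U),\qquad U=o(\log n),\qquad\bar\delta\ge n^{-\nu/2}.\tag{2}$$
For large $n$, the window $J=[\bar\delta e^{-U},\bar\delta]$ lies in $[n^{-\nu},1]$.

We regard functions of $\delta$ as functions of $u$ through $\delta=\bar\delta e^{-u}$, and define
$$\|f\|_n^2=\int_0^U\frac{n\,f^2}{1+\widehat\sigma_n^2}\,\frac{du}{(1+u)^2}.$$
Note that $\|f\|_n\le\sqrt n\sup_J|f|$.

A list $T$ is *admissible* if it has at most $k$ entries and its $j$th entry is at least $\lambda_j$. The interval $CI_n$ is the closed convex hull of
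$$\Big\{\psi:\ \|\widehat\Psi_n(\cdot)-\psi-p\|_n\le z+1\ \text{ for some admissible }T\text{ and some }p\in\mathcal E(T)\Big\}.\tag{3}$$
The coefficients of $p$ are unrestricted. For nominal level $1-\alpha$, take $z=\alpha^{-1/2}$.

Let $CI_n(D)$ be the interval for the design
$$\lambda_j=j/D,\quad k=\lfloor D\log n\rfloor,\quad\bar\delta=1/\log\log n,\quad U=\sqrt{\log n},\quad z\le\log\log n.\tag{4}$$
For each fixed $D$ this design satisfies (2), whatever $\nu$ is. The intervals $CI_n(D)$ increase with $D$.

Our selector and data-adaptive interval are
$$\widehat D_n=\min\{D\in\{1,\dots,n\}:CI_n(D)\ne\emptyset\},\qquad\widehat{CI}_n=CI_n(\widehat D_n).$$
If no such $D$ exists, set $\widehat{CI}_n=\mathbb R$. The estimator $\widetilde\Psi_n$ is the midpoint of $\widehat{CI}_n$, or zero if this interval is unbounded. The construction uses none of $\nu,B,\gamma,D,L$.

## 3 Asymptotic analysis

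### 3.1 Coverage and length

For $\theta>0$, put
$$|f|_\theta^2=\int_0^\infty f^2e^{-2\theta u}\,du,\qquad |f|_{\theta,U}^2=\int_0^Uf^2e^{-2\theta u}\,du.$$
The first lemma contains all the probability that the upper bounds need.

**Lemma 1.** *Assume A1–A3. There is an event $\Omega_n$, not depending on $\lambda$, with $P(\Omega_n)\ge1-z^{-2}-o(1)$, on which*
$$\|\widehat\Psi_n(\cdot)-\Psi(P)-b\|_n\le z+\tfrac12\tag{5}$$
*and, for every $\theta>\gamma$ and every $f$,*
$$|f|_{\theta,U}\le C\,n^{-1/2}\bar\delta^{-\gamma}\|f\|_n.\tag{6}$$
*The constant $C$ depends only on $B$ and $\theta-\gamma$, and the $o(1)$ term is uniform in $P$.*

The second lemma bounds the constant term of an expansion by its values on the window.

**Lemma 2.** *Let $T$ be a list of positive numbers, and let $f=c+p$ with $c\in\mathbb R$ and $p\in\mathcal E(T)$. If $U\ge(2/\theta)\log(6\Pi_\theta(T))$, then*
$$|f|_\theta\le2|f|_{\theta,U}\qquad\text{and}\qquad|c|\le2\sqrt{2\theta}\;\Pi_\theta(T)\,|f|_{\theta,U}.$$

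**Theorem 1.** *Assume A1–A3 and (2), and fix $\theta>\gamma$. For all large $n$, uniformly in $P$, the following hold on $\Omega_n$.*

*(i) The length of $CI_n$ is at most $C\,z\,\bar\delta^{-\gamma}\,\Pi_\theta(\lambda)^2/\sqrt n$, with $C=C(B,\gamma,\theta)$.*

*(ii) If $\sup_J|b-p|\le\frac12n^{-1/2}$ for some admissible $T$ and some $p\in\mathcal E(T)$, then $\Psi(P)\in CI_n$.*

**Proof.** Part (ii) follows from (5) and $\|b-p\|_n\le\frac12$.

For (i), let $(\psi,T,p)$ and $(\psi',T',p')$ both satisfy (3). The function $f=\psi-\psi'+p-p'$ has $\|f\|_n\le2(z+1)\le4z$. Moreover, $p-p'\in\mathcal E(T\cup T')$ and $\Pi_\theta(T\cup T')\le\Pi_\theta(\lambda)^2$.

By (2), $\log\Pi_\theta(\lambda)=o(U)$, so Lemma 2 applies for large $n$. It gives $|\psi-\psi'|\le2\sqrt{2\theta}\,\Pi_\theta(\lambda)^2|f|_{\theta,U}$. Now apply (6). ∎

Theorem 1 does not require a convergent expansion.

**Corollary 1.** *Assume A1–A3 and fix $0<\varepsilon\le\nu/2$. Take $\bar\delta=n^{-\varepsilon}$, $k=\lceil\log\log n\rceil$, $\lambda_j=1/k$, $U=\sqrt{\log n}$ and $z=\alpha^{-1/2}$. Suppose that $b$ is a finite linear combination of terms $\delta^s(\log\delta)^i$ with $s>0$, plus an arbitrary remainder $O(\delta^M)$ with $M>1/(2\varepsilon)$. Then, with probability at least $1-\alpha-o(1)$, the interval $CI_n$ contains $\Psi(P)$ and has length at most $n^{-1/2+\gamma\varepsilon+o(1)}$.*

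**Proof.** The list of exponents is eventually admissible, and the remainder is $o(n^{-1/2})$ on $J$. Also $\log\Pi_\theta(\lambda)=O(k\log k)=o(\log n)$. ∎

### 3.2 Asymptotic analysis of the data-adaptive interval

A value of $D$ that is too small is eventually refuted by the data.

**Lemma 3.** *Fix $P$ satisfying A1–A4, and a positive integer $D<D(P)$. For all large $n$, $CI_n(D)$ is empty on $\Omega_n$.*

**Theorem 2.** *Assume A1–A3 and fix $\varepsilon>0$.*

*(i) Uniformly over all $P$ with $b\in\mathcal B(D,L)$, with probability at least $1-z^{-2}-o(1)$, we have $\Psi(P)\in CI_n(D)$ and*
$$\max\Big\{\operatorname{length}CI_n(D),\ \operatorname{length}\widehat{CI}_n,\ |\widetilde\Psi_n-\Psi(P)|\Big\}\le\frac{(\log n)^{4\gamma D+\varepsilon}}{\sqrt n}.$$

*(ii) For each fixed $P$ satisfying A4, on the same event and for all large $n$, we have $\widehat D_n=D(P)$ and $\Psi(P)\in\widehat{CI}_n$.*

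**Proof.** List the exponents of $b$ as $s_1\le s_2\le\cdots$, giving $s$ multiplicity $1+\deg q_s$. Then $j\le N(s_j)\le Ds_j$. Hence the list $S_n$ of exponents at most $\log n$ is admissible for (4). For large $n$,
$$\sup_J|b-b_{\le\log n}|\le L\Big(\frac L{\log\log n}\Big)^{(\log n)/2}\le\tfrac12n^{-1/2}.\tag{7}$$
Theorem 1(ii) gives $\Psi(P)\in CI_n(D)$ on $\Omega_n$.

Next,
$$\Pi_\theta(\lambda)\le\exp\Big(2\theta D\sum_{j\le k}\frac1j\Big)\le C(\log n)^{2\theta D}.$$
Theorem 1(i), with $\theta=\gamma+\varepsilon/(8D)$, gives the length bound for $CI_n(D)$.

Since $CI_n(D)$ is nonempty, $\widehat D_n\le D$ and $\widehat{CI}_n\subset CI_n(D)$. This gives the other two bounds. Part (ii) follows from Lemma 3 and part (i) with $D=D(P)$. ∎

With $z=\log\log n$, all these statements hold with probability tending to one.

### 3.3 Asymptotic optimality

In this subsection we consider Example 1 or 3 with $\gamma=1/2$, or Example 2 with $P(g(W)\le t)=t^\kappa$ and $\gamma=(1-\kappa)/2$, where $\kappa\in(0,1)$ is rational. The treatment mechanism may be known to the statistician. All the distributions that we construct satisfy A1–A3 with common constants.

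**Theorem 3.** *Let $\Psi_n^\dagger$ be any sequence of estimators.*

*(i) For every $D$ there is $c>0$ such that, for all large $n$,*
$$\sup_{P:\,b\in\mathcal B(D,1)}P\Big(|\Psi_n^\dagger-\Psi(P)|>c\,\frac{(\log n)^{4\gamma D}}{\sqrt n}\Big)\ge\frac13.$$
*Any interval with coverage $1-\alpha$ over this class has, at some $P$ in the class, length at least $c(\log n)^{4\gamma D}/\sqrt n$ with probability at least $\frac23-2\alpha$.*

*(ii) For every $C$ there is a fixed $P$, tame in the sense of Section 4, such that for infinitely many $n$,*
$$P\big(|\Psi_n^\dagger-\Psi(P)|>(\log n)^C/\sqrt n\big)>\tfrac14.$$

*(iii) For every $c_1>0$ there is $c_2>0$ with the following property. Consider the distributions whose bias is a combination, with coefficients of one sign, of at most $c_1\log n$ powers $\delta^s$ with $s\in[1,2]$. For all large $n$, one of them satisfies*
$$P\big(|\Psi_n^\dagger-\Psi(P)|>n^{-1/2+c_2}\big)\ge\tfrac13.$$

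By (i), the exponent in Theorem 2 is minimax, and $\widetilde\Psi_n$ attains it for every $D$ simultaneously. By (ii), the power of the logarithm must depend on $P$, even if no uniformity is required.

Part (iii) locates the limit of the method. By Theorem 1, allowing for $k=o(\log n)$ unknown exponents, each at least one, costs a factor $n^{o(1)}$. Allowing for $c_1\log n$ of them costs a power of $n$, for every procedure.

### 3.4 Honesty over continuous mixtures of powers

If the order of the bias varies continuously across strata of the population, then $b(\delta)=\int\delta^s\mu(ds)$ and A4 can fail. The interval can be protected against this.

Define $CI_n^+(D)$ by (3) and (4), with $p$ replaced by
$$p(\delta)+\int\delta^s\mu(ds).\tag{8}$$
Here $T$ is admissible and $p\in\mathcal E(T)$. The measure $\mu$ is any finite signed measure on $[1/D,\infty)$ such that $\prod_{t\in T}(t-s)\,\mu(ds)$ has constant sign. The list $T$ now limits the sign changes of $\mu$, and the support of $\mu$ is free. In particular, every measure of one sign is allowed.

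**Theorem 4.** *Assume A1–A3 and fix $\varepsilon>0$. For all large $n$, the following hold on $\Omega_n$.*

*(i) If $b$ is within $\frac12n^{-1/2}$ on $J$ of a function of the form (8), then $\Psi(P)\in CI_n^+(D)$.*

*(ii) If $b\in\mathcal B(D,L)$, then $CI_n^+(D)$ has length at most $(\log n)^{6\gamma D+\varepsilon}/\sqrt n$.*

The class in (i) contains the one in Theorem 3(iii). So the interval is honest over a class with a polynomially slower minimax rate, and it still contracts at a nearly root-$n$ rate under A4.

**Proof.** Part (i) follows from (5), as before.

For (ii), let $(\psi,T,p,\mu)$ be a fit in the definition of $CI_n^+(D)$. Let $T^*$ be either $T\cup S_n\cup S_n$, or this list with the extra entry $1/D$. In both cases $\Pi_\theta(T^*)\le C(\log n)^{6\theta D}$.

By Lemma 2 and the Riesz representation theorem, there is $r\in\mathcal E(\{0\}\cup T^*)$ with $|r|_{\theta,U}\le2\sqrt{2\theta}\,\Pi_\theta(T^*)$ and the following property. With $w=re^{-2\theta u}$, the integral $\int_0^Uwf\,du$ equals the constant term of $f$, for every $f\in\mathcal E(\{0\}\cup T^*)$. Therefore
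$$H(s)=\int_0^Uw(u)\,(\bar\delta e^{-u})^s\,du$$
satisfies $H(0)=1$ and vanishes on $T^*$, with multiplicities.

We use two classical forms of Descartes' rule (Pólya and Szegő, 1976, Part V):

- A nonzero element of $\mathcal E(T')$ has fewer than $|T'|$ zeros.
- The Laplace transform of a nonzero continuous function on $[0,U]$ has at most as many real zeros, counted with multiplicity, as the function has sign changes.

It follows that $H$ has no real zeros other than $T^*$. Thus $H(s)$ is a positive function times $\prod_{t\in T^*}(t-s)$.

The two copies of $S_n$ contribute a square to this product. The optional factor $1/D-s$ is nonpositive on the support of $\mu$. Hence $\int H\,d\mu$ is nonnegative for one choice of $T^*$ and nonpositive for the other. Choose $T^*$ so that $(\psi-\Psi(P))\int H\,d\mu\ge0$.

Put $f=\psi+p+\int\delta^s\mu(ds)-\Psi(P)-b_{\le\log n}$. By (5) and (7), $\|f\|_n\le4z$. Then
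$$|\psi-\Psi(P)|\le\Big|\psi-\Psi(P)+\int H\,d\mu\Big|=\Big|\int_0^Uwf\,du\Big|\le|r|_{\theta,U}\,|f|_{\theta,U}.$$
Apply (6) with $\theta=\gamma+\varepsilon/(12D)$. ∎

## 4 Examples

### 4.1 Tame distributions

We call a function *subanalytic* if it is globally subanalytic, that is, definable in the real field expanded by analytic functions restricted to compact boxes. The class includes piecewise polynomials, regression trees, ReLU networks, roots, and functions analytic on a neighborhood of a compact box and restricted to that box. It is closed under composition, quotients and maxima.

A function is *power-constructible* if it is a finite sum of products of subanalytic functions, and of logarithms and real powers of positive subanalytic functions. Beta, Pareto and Student densities are examples.

A law is *tame* if it is the image, under a subanalytic map, of a power-constructible density on some Euclidean space. Tame laws may have atoms and singular parts. We call $P$ tame under the following conditions.

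- In Example 1, $p$ is power-constructible near $x_0$.
- In Example 3, $W$ has a tame law and $\bar Q$ is subanalytic.
- In Examples 2 and 4, $\eta(W)$ has a tame law. In Example 4 we also require $\varphi$ to be subanalytic.

The last condition holds if $W$ has a tame law and $\eta$ is subanalytic. It concerns only the law of $\eta(W)$, however, so $\eta$ itself may be a rough function of high-dimensional covariates.

**Lemma 4.** *In each of the four examples, every tame $P$ satisfies A4.*

### 4.2 Nearly root-$n$ inference in the four examples

In Example 1 we take $\xi_\delta=K_\delta(O-x_0)$. In Examples 2 and 4 we take
$$\xi_\delta=\varphi_\delta(\widehat\eta(W))+\nabla\varphi_\delta(\widehat\eta(W))\cdot(Z-\widehat\eta(W)).$$
In Example 3 we take
$$\xi_\delta=\frac{K_\delta(A-a_0)}{\widehat g(A\mid W)}\big(Y-\widehat Q(A,W)\big)+\int K_\delta(a-a_0)\widehat Q(a,W)\,da.$$

All nuisance estimates are uniformly bounded. We require $\widehat g\in[0,1]$ in Example 2, and $\widehat g$ bounded away from zero in Example 3.

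**A5.** For some $c>0$, with probability tending to one, $\|\widehat\eta-\eta\|_{L_2(P)}\le n^{-1/4-c}$ in Examples 2 and 4, and $\|\widehat g-g\|_2\,\|\widehat Q-\bar Q\|_2\le n^{-1/2-c}$ in Example 3. The last two norms are those of $L_2(da\times P_W)$ on $|a-a_0|\le1$.

**Lemma 5.** *Under A5, assumptions A1–A3 hold with probability tending to one, with the following values of $\gamma$.*

- *In Examples 1 and 3, $\gamma=1/2$.*
- *In Example 2, $\gamma=(1-\kappa)/2$ for any $\kappa\in[0,1)$ such that $P(g(W)\le t)=O(t^\kappa)$. The value $\kappa=0$ is always allowed.*
- *In Example 4, $\gamma=1$ in general, and $\gamma=0$ if $\varphi$ is Lipschitz.*

Combining Lemmas 4 and 5 with Theorem 2 proves our main result.

**Theorem 5.** *In any of the four examples, let $P$ be tame and assume A5. Take $z=\alpha^{-1/2}$. Then $D(P)<\infty$ and, for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}P\Big(\Psi(P)\in\widehat{CI}_n\ \text{ and }\ \operatorname{length}\widehat{CI}_n\le\frac{(\log n)^{4\gamma D(P)+\varepsilon}}{\sqrt n}\Big)\ge1-\alpha.$$
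*With $z=\log\log n$, this probability tends to one.*

In Example 2, this covers infinite efficiency bounds and an estimated propensity score. The nuisance rate does not have to improve as overlap deteriorates.

For the optimal treatment value under strict overlap, $\varphi$ can be chosen Lipschitz. The length is then $n^{-1/2}(\log n)^{o(1)}$ at every tame law, exceptional or not, whatever its margin exponent.

## 5 Discussion

At tame distributions, the polynomial loss in (1) comes from using a single smoothing level. The unavoidable cost of non-regularity there is a power of $\log n$. Over the classes $\mathcal B(D,L)$, we have determined that power in the three examples of Bibaut and van der Laan.

Assumption A4 asks for more than a leading power law, and we claim no improvement on (1) under a leading power law alone. Corollary 1 covers expansions that are only asymptotic, and Theorem 4 protects coverage against mixtures. Untruncated Gaussian covariates are not tame, so Theorem 5 does not automatically apply to them.

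The coverage of $CI_n(D)$ is uniform, while that of $\widehat{CI}_n$ is pointwise in $P$. The remark at the end of Section A.3 shows that this difference is unavoidable.

The results are asymptotic, and the logarithmic factors can be large at practical sample sizes. The critical value is conservative, and (3) involves a nonconvex search over exponents. We have not studied computation or finite-sample performance.

## Appendix

### A.1 Technical lemmas for coverage and length

**Proof of Lemma 1.** Fix $\delta\in J$. By A1 and Hoeffding's inequality, applied to $\xi_\delta$ and $\xi_\delta^2$,
$$P\big(|\widehat\sigma_n^2(\delta)-\sigma^2(\delta)|>\tfrac12\big)\le4e^{-\sqrt n/128}.$$
Both variances are $4n^{1/4}$-Lipschitz in $\delta$. A union bound over a grid of mesh $n^{-1/4}/16$ shows that $\sup_J|\widehat\sigma_n^2-\sigma^2|\le1$ with probability $1-o(1)$.

The variable
$$V=\int_0^U\frac{n(\widehat\Psi_n(\delta)-E_P\xi_\delta)^2}{\max(1,\sigma^2(\delta))}\,\frac{du}{(1+u)^2}$$
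has mean at most one. Let $\Omega_n$ be the event on which the preceding supremum is at most one and $V\le z^2$. Markov's inequality gives the stated probability.

On $\Omega_n$ we have $1+\widehat\sigma_n^2\ge\max(1,\sigma^2)$. Together with A3, this gives (5).

By A2, we also have $1+\widehat\sigma_n^2\le(B+2)\bar\delta^{-2\gamma}e^{2\gamma u}$. Since $(1+u)^2e^{-2(\theta-\gamma)u}$ is bounded, (6) follows. ∎

**Proof of Lemma 2.** The Laplace transform $\widehat f(\zeta)=\int_0^\infty fe^{-\zeta u}du$ is rational and vanishes at infinity. Its poles lie at $-t$ for $t\in\{0\}\cup T$, with orders at most the multiplicities. By Plancherel's theorem,
$$|f|_x^2=\frac1{2\pi}\int|\widehat f(x+iy)|^2dy\qquad(x>0).$$

Put
$$G(\zeta)=\widehat f(\zeta)\prod_{t\in\{0\}\cup T}\frac{t+\zeta}{t+2\theta-\zeta}.$$
This function is rational, vanishes at infinity, and has no pole in $\operatorname{Re}\zeta\le\theta$. By partial fractions, $G(\theta-\zeta)$ is the Laplace transform of some $h\in L_2(0,\infty)$. Each factor in the product has modulus one on $\operatorname{Re}\zeta=\theta$, so $\|h\|_2=|f|_\theta$.

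The Cauchy–Schwarz inequality now gives, for $\operatorname{Re}\zeta<\theta$,
$$|\widehat f(\zeta)|\le\frac{|f|_\theta}{\sqrt{2(\theta-\operatorname{Re}\zeta)}}\prod_{t\in\{0\}\cup T}\left|\frac{t+2\theta-\zeta}{t+\zeta}\right|.\tag{9}$$
Multiply by $|\zeta|$ and let $\zeta\to0$. This yields $|c|\le\sqrt{2\theta}\,\Pi_\theta(T)|f|_\theta$.

It remains to localize. On the line $\operatorname{Re}\zeta=\theta/2$, the factor indexed by $t$ in (9) is at most $(t+3\theta/2)/(t+\theta/2)$. This equals $3$ for $t=0$ and is at most $1+2\theta/t$ otherwise. The normalized $L_2$ norm of $G$ on that line is at most $\|h\|_2$. Hence $|f|_{\theta/2}\le3\Pi_\theta(T)|f|_\theta$, and
$$\Big(\int_U^\infty f^2e^{-2\theta u}du\Big)^{1/2}\le e^{-\theta U/2}|f|_{\theta/2}\le\tfrac12|f|_\theta.$$
Thus $|f|_\theta\le2|f|_{\theta,U}$, and both claims follow. ∎

### A.2 Consistency of the selector

**Proof of Lemma 3.** Choose $M_0$ with $N:=N(M_0)>DM_0$. Then
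$$s_N\le M_0<M_2:=\min(s_{N+1},N/D),$$
where $s_{N+1}=\infty$ if the series has only $N$ exponents. Fix $M_1\in(M_0,M_2)$ and $\theta>\gamma$. Let $\Gamma$ be the circle with diameter $[-M_1,-s_1/2]$.

Suppose that $\Omega_n$ holds and that $(\psi,T,p)$ is a fit for $CI_n(D)$. Put
$$f=\Psi(P)+b_{\le\log n}-\psi-p\in\mathcal E(\{0\}\cup S_n\cup T).$$
By (5) and (7), $\|f\|_n\le4z$. Also $\sum_{t\in S_n\cup T}1/t=O(\log\log n)$. So Lemma 2 and (6) give $|f|_\theta\le n^{-1/2+o(1)}$. Here and below, the bounds are uniform over fits.

By admissibility, at most $N-1$ entries of $T$ are smaller than $N/D$. Let $\pi(\zeta)$ be the product of $\zeta+t$ over these entries. It is monic and has degree less than $N$.

We bound $\pi\widehat f$ on $\Gamma$ by (9), applied to the list $S_n\cup T$. There are three kinds of factors.

- For the entries used in $\pi$, the denominators cancel and the numerators are bounded.
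- The factors for $0,s_1,\dots,s_N$ are bounded, because $\Gamma$ is fixed and avoids their poles.
- Every other entry satisfies $t\ge M_2$. Then $|t+\zeta|\ge t-M_1\ge ct$, and its factor is at most $1+C/t$.

Therefore $\sup_\Gamma|\pi\widehat f|\le n^{-1/2+o(1)}$.

Among the terms of $f$, only $b_{\le M_0}$ contributes poles of $\pi\widehat f$ inside $\Gamma$. By the residue theorem, for every real $u$,
$$\frac1{2\pi i}\oint_\Gamma e^{\zeta u}\,\pi(\zeta)\widehat f(\zeta)\,d\zeta=\pi(\partial_u)\big[b_{\le M_0}(\bar\delta e^{-u})\big].$$
Take $u=v+\log\bar\delta$ with $v\in[0,1]$, so that $|e^{\zeta u}|\le n^{o(1)}$ on $\Gamma$. For the fixed function $y(v)=b_{\le M_0}(e^{-v})$, we obtain
$$\sup_{[0,1]}|\pi(\partial_v)y|\le n^{-1/2+o(1)}.\tag{10}$$

A polynomial in $\partial_v$ annihilates $y$ only if it is divisible by $\prod_{s\le M_0}(\zeta+s)^{1+\deg q_s}$, which has degree $N$. The left side of (10) is therefore a norm on the polynomials $\pi$ of degree less than $N$. Such a norm is bounded away from zero on monic polynomials. This contradicts (10) for large $n$. ∎

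### A.3 Proof of the lower bounds

**A family of distributions.** Let $f(x)=\sum_ta_tx^t$ on $[0,1]$, with all $t\ge1$ and $\sum_t|a_t|\le1/16$. Put $F(x)=\int_x^1f(y)\,dy/y$, so that $|F|\le1/16$. Define $P_f$ as follows.

- In Example 1, the density is $\frac14+F(|x-x_0|)$ for $|x-x_0|\le1$, and $\frac14-\int_0^1F$ for $1<|x-x_0|\le2$.
- In Example 3, $W$ is constant and $A$ is uniform on $[a_0-1,a_0+1]$. The outcome $Y\in\{-1,1\}$ has conditional mean $F(|A-a_0|)$.
- In Example 2, $W$ has density $\kappa w^{\kappa-1}$ on $(0,1)$ and $g(w)=w$. The outcome $Y\in\{-1,1\}$ has conditional mean $A\,W^{-\kappa}f(W)$.

In Examples 2 and 3, use the true $g$ and the zero outcome regression in $\xi_\delta$. The remainder then vanishes, and A1–A3 hold with common constants by the calculations in Section A.4.

In each case, $\Psi(P_f)$ is a constant plus a fixed positive multiple of $F(0)$. A change of variables gives
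$$b(\delta)=-\sum_ta_t\omega_t\delta^t,\qquad0<\omega_t\le1.\tag{11}$$
Here $\omega_t=t^{-1}\int|v|^tK(v)\,dv$ in Examples 1 and 3, and $\omega_t=\kappa\int_0^1(1-y/\tau_1(y))y^{t-1}dy$ in Example 2.

Use the norms of Section 3 with $x=e^{-u}$. For two such functions $f,f^*$,
$$\chi^2(P_f,P_{f^*})\le C|f-f^*|_\gamma^2.\tag{12}$$
In Example 2, the divergence is at most $C\int_0^1(f-f^*)^2w^{1-\kappa}\,dw/w$, which is (12). In Examples 1 and 3 it is at most $C|F-F^*|_{1/2}^2$. Then (12) follows from $\widehat F(\zeta)=\widehat f(\zeta)/\zeta$ and Plancherel's theorem.

**A perturbation.** Let $t_j=1+jh$ for $0\le j\le\ell$, where $h\ell\ge1$ and $\ell\le(\log n)/20$. For a small constant $c_0\in(0,1]$, define $f_n=\sum_{j=0}^\ell a_jx^{t_j}$ by
$$\widehat f_n(\zeta)=\frac{c_0}{\sqrt n}\,\frac1{1+\zeta}\prod_{j=1}^\ell\frac{t_j+2\gamma-\zeta}{t_j+\zeta}.$$
The product has modulus one on $\operatorname{Re}\zeta=\gamma$. Hence
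$$|f_n|_\gamma^2\le\frac{c_0^2}n,\qquad\int_0^1f_n(x)\frac{dx}x=\widehat f_n(0)=\frac{c_0}{\sqrt n}\,\Pi_\gamma(t_1,\dots,t_\ell).$$

Taking residues gives
$$|a_j|\le\frac1{\sqrt n}\,\frac{(2t_\ell+2\gamma)^\ell}{h^\ell\,j!\,(\ell-j)!}.$$
Since $t_\ell+\gamma\le\frac52h\ell$ and $\ell!\ge(\ell/e)^\ell$,
$$\sum_j2^j|a_j|\le n^{-1/2}(20e)^\ell\le n^{-1/4}.\tag{13}$$

Choose $c_0$ small enough. By (12) and Pinsker's inequality, any two members of the family with $f-f^*=f_n$ satisfy
$$\operatorname{TV}(P_f^n,P_{f^*}^n)\le\tfrac13,\qquad\Psi(P_f)-\Psi(P_{f^*})\ge c\,n^{-1/2}\,\Pi_\gamma(t_1,\dots,t_\ell).\tag{14}$$
By Le Cam's two-point argument, any estimator errs by at least half this gap with probability at least $1/3$ under one of the two laws. An interval with coverage $1-\alpha$ under both laws contains both parameter values with probability at least $2/3-2\alpha$ under either.

**Proof of Theorem 3(i).** Take $h=1/(2D)$ and $\ell=\lfloor(\log n)/20\rfloor$. Then $\sum_{j=1}^\ell2\gamma/t_j=4\gamma D\log\ell+O(1)$, and $\sum_jt_j^{-2}$ is bounded. Hence
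$$\Pi_\gamma(t_1,\dots,t_\ell)\asymp(\log n)^{4\gamma D}.$$

Let $f$ consist of the even-indexed terms of $f_n$, and let $-f^*$ consist of the odd-indexed terms. Each has exponents at least one, spaced by $1/D$. So $N(M)\le D(M-1)+1\le DM$ for $M\ge1$, and $N(M)=0$ for $M<1$. By (11) and (13), both biases lie in $\mathcal B(D,1)$. Apply (14). ∎

**Proof of Theorem 3(ii).** Choose $D$ with $4\gamma D>C$, and keep the same $h$ and $\ell$. Let $X$ be the closed ball of radius $1/16$ in the Banach space of series $\sum_{j\ge0}a_jx^{t_j}$, with norm $\sum_j2^j|a_j|$.

Each such series is $x$ times an analytic function of $x^{1/(2D)}$ with radius of convergence at least two. It is therefore subanalytic on $[0,1]$, and $P_f$ is tame.

Let $X_i$ be the set of $f\in X$ such that
$$P_f\big(|\Psi_n^\dagger-\Psi(P_f)|>(\log n)^C/\sqrt n\big)\le\tfrac14\qquad\text{for all }n\ge i.$$
The map $f\mapsto\Psi(P_f)$ is continuous, and $f\mapsto P_f^n$ is continuous in total variation. By Fatou's lemma, $X_i$ is closed.

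If the claim fails, then $X=\bigcup_iX_i$. By Baire's theorem, some $X_i$ contains a ball around some $f^*$. By (13), it also contains $f^*+f_n$ for large $n$. This contradicts (14), because the gap there eventually exceeds $2(\log n)^C/\sqrt n$. ∎

**Proof of Theorem 3(iii).** We may assume $c_1\le1/20$. Take $\ell=\lfloor c_1\log n\rfloor-1$ and $h=1/\ell$. All exponents lie in $[1,2]$, so $\Pi_\gamma(t_1,\dots,t_\ell)\ge(1+\gamma)^\ell$, which grows like a power of $n$.

Let $f$ consist of the terms of $f_n$ with positive coefficients, and let $-f^*$ consist of the remaining terms. By (11), both biases have coefficients of one sign. Apply (14). ∎

**Remark.** Take $h=1/D$, $\ell=\lfloor(\log n)/20\rfloor$, $f=f_n$ and $f^*=0$. By (14), an interval with coverage $1-\alpha$ on $\mathcal B(D,1)$ has length at least $c(\log n)^{2\gamma D}/\sqrt n$ at the zero-bias law, with probability at least $2/3-2\alpha$. So, for $\alpha<1/3$, an interval that is honest on every $\mathcal B(D,1)$ cannot have length $O_P((\log n)^C/\sqrt n)$ at that law for any fixed $C$.

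### A.4 Verification of the examples' hypotheses

**Proof of Lemma 4.** We use two published facts.

1. Suppose that $F(\delta,x)$ is power-constructible and is integrable in $x$ for every $\delta$ in an interval. Then $\delta\mapsto\int F(\delta,x)\,dx$ is power-constructible on that interval (Cluckers, Comte, Rolin and Servi, 2024). Without irrational powers, this is Theorem 1.3 of Cluckers and Miller (2011).

2. For small $\delta>0$, a subanalytic function of $\delta$ is either zero or of the form $\delta^rG(\delta^{1/q})$. Here $r$ is rational, $q$ is a positive integer, and $G$ is analytic near zero with $G(0)\ne0$. This is the one-variable case of the subanalytic preparation theorem (Cluckers and Miller, 2011, Theorem 2.4).

In Example 4, write the law of $\eta(W)$ as the image of a power-constructible density $\rho$ under a subanalytic map $h$. Then
$$\Psi_\delta(P)=\iint\varphi(h(x)-\delta v)\,K(v)\,\rho(x)\,dv\,dx,$$
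and the integrand is power-constructible. The other three examples have representations of the same kind, because $K$ and $(\delta,g)\mapsto\tau_\delta(g)$ are semialgebraic. By the first fact, $b$ is power-constructible near zero.

By the second fact, for small $\delta$,
$$b(\delta)=\sum_{i=1}^I\delta^{\alpha_i}(\log\delta)^{r_i}G_i(\delta^{1/q}),$$
with real $\alpha_i$, integers $r_i\ge0$, and functions $G_i$ analytic near zero.

Expand and collect terms, to obtain $\sum_s\delta^sq_s(\log\delta)$. The exponents lie in finitely many arithmetic progressions, and the degrees are at most $r=\max_ir_i$. If the series is empty, A4 is immediate. Otherwise its smallest exponent is positive, because $b(\delta)\to0$. Hence $N(M)\le DM$ for some $D$.

By Cauchy's estimates, the coefficients of $q_s$ are bounded by $C_1^{1+s}$ for some $C_1\ge1$. For small $\delta$,
$$|b(\delta)-b_{\le M}(\delta)|\le(C_1\delta)^{M/2}\cdot C(1+|\log\delta|)^r\sum_s(C_1\delta)^{s/2}.$$
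The factor after the dot is bounded near zero, again because the smallest exponent is positive. So A4 holds for $L$ large enough. ∎

**Proof of Lemma 5.** In every example, $\xi_\delta$ and $\partial_\delta\xi_\delta$ are $O(\delta^{-C})$ for some $C$. So A1 holds once $\nu$ is small.

In Example 1, the remainder is zero and the variance is $O(\delta^{-1})$.

In Example 3, the variance is $O(\delta^{-1})$ and the remainder is
$$E\int K_\delta(a-a_0)\,(g/\widehat g-1)(\bar Q-\widehat Q)\,da=O(\delta^{-1}n^{-1/2-c}).$$

In Examples 2 and 4, the Hessian of $\varphi_\delta$ is $O(\delta^{-C})$. By Taylor's theorem, the remainder is $O(\delta^{-C}\|\widehat\eta-\eta\|_{L_2(P)}^2)$. Thus A3 holds in all four examples once $\nu$ is small.

The same Hessian bound shows that replacing $\widehat\eta$ by $\eta$ changes $\xi_\delta$ by $O(\delta^{-C}n^{-1/4})$ in $L_2(P)$. This is at most one on $[n^{-\nu},1]$ for small $\nu$. It therefore suffices to check A2 at the true $\eta$.

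In Example 4, $|\nabla\varphi_\delta|$ is $O(\delta^{-1})$ in general, and $O(1)$ if $\varphi$ is Lipschitz. In Example 2,
$$\xi_\delta=\frac{AY}{\tau_\delta(g)}-\frac{m\,\tau_\delta'(g)}{\tau_\delta(g)^2}(A-g).$$
Since $|m|\le g\le\tau_\delta(g)$,
$$E\xi_\delta^2\le4E\frac g{\tau_\delta(g)^2}\le4E\frac1{\max(g,\delta/3)}=O(\delta^{\kappa-1}).\qquad∎$$
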